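# Robustness Gains and Margins of Prediction Based Delay Compensation: Dependence on Latency and Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delays and packet losses can be compensated by sending predicted input sequences to a buffer at the actuator. The robustness theorem of Findeisen, Grüne, Pannek and Varutti for such schemes requires input-to-state stability with respect to measurement errors and global bounds on the prediction error. For continuous discrete time models, bounded sets of initial states and small perturbations, we replace both requirements by a Lyapunov condition on the delay-free model. Every continuous, globally asymptotically stabilizing feedback satisfies it. We then determine the influence of the network when the nominal stability is exponential and the model is locally Lipschitz, with a Lipschitz derivative near the equilibrium. Let $\tau$ bound the latency, let $\Delta$ bound the time between buffer updates, and put $D=\tau+\Delta$. If the open loop linearization has spectral radius $\rho>1$ and dominant Jordan blocks of maximal size $k$, then the gain is at most of order $G=D^{k-1}\rho^D$, and perturbations up to order $\Delta/(D(1+\tau)^{k-1}G)$ are tolerated. Corresponding formulas hold for $\rho\le1$. For every such model with additive disturbances, no causal controller that preserves the equilibrium has a gain of smaller order. For every $\rho\ge1$ and $k$ there is a plant for which no causal controller tolerates perturbations of larger order.

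## 1. Introduction

When a feedback loop is closed over a network, measurements and inputs may arrive late or not at all. A common remedy is to predict the state with a model and to transmit a whole input sequence, which the actuator executes until it is replaced, see Bemporad (1998), Polushin et al. (2008) and Grüne et al. (2009). Nominal stability is retained if the scheme is *prediction consistent*, i.e., if the predictions use the inputs that the plant actually receives. Two quantitative questions remain: how strongly are perturbations amplified (the *gain*), and how large may they be (the *margin*)?

Findeisen et al. (2011, Theorem 3.5) proved the estimate

$$|x(n)|\le\max\Big\{\beta(|x(0)|,n),\ \gamma_w(\|w\|_\infty),\ \gamma_v\big(\varepsilon(D,0)+\eta(D,\|w\|_\infty)\big)\Big\},\tag{1}$$

where $D=\tau+\Delta$ is the sum of the maximal latency and the maximal time between buffer updates. They assume that an auxiliary system is input-to-state stable (ISS) with respect to disturbances and measurement errors, with gains $\gamma_w$ and $\gamma_v$. They also assume that $\varepsilon$ and $\eta$ bound the prediction error for all states and inputs. For a model with Lipschitz constant $L$, these bounds may have to grow like $L^D$, even if the equilibrium is open loop stable.

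This paper makes three contributions.

1. For bounded sets of initial states and small perturbations, both hypotheses are replaced by a Lyapunov condition on the delay-free model. We verify it for continuous stabilizing feedbacks and for a class of model predictive controllers (MPC).
2. Under a smoothness assumption, the Lipschitz constant is replaced by the spectral radius of the linearization. If the nominal stability is exponential, we obtain an explicit gain $G$ and margin $1/M$, up to constants that do not depend on the network (Theorem 3.4).
3. Both orders are optimal (Theorem 3.6). For the gain this holds for every admissible model with additive disturbances, among causal controllers that preserve the equilibrium. For the margin it holds in the worst case over plants, among all causal controllers.

In particular, the gain depends only on $\tau+\Delta$, but for unstable linearizations the margin does not: latency costs more than dropouts. Unlike (1), our estimates are not global. Theorem 3.6 shows that under our hypotheses the restriction on the perturbation is unavoidable.

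Among related works, Pin and Parisini (2011) prove regional ISS of a robust networked MPC scheme, and Pin et al. (2021) give a protocol that preserves regional ISS of a given feedback. Packetized control under dropouts is analyzed by Quevedo and Nešić (2011), random delays by Quevedo and Jurado (2013), and linear tube MPC by Beger and Hirche (2024). Karafyllis and Krstic (2012) prove nominal stability of nonlinear discrete time predictor feedback and study margins for linear plants with multiplicative uncertainty. For linear plants the growth of the optimal gain with the delay is well understood, see, e.g., the scalar case in Matni et al. (2024). Robustness through continuous Lyapunov functions is also classical (Kellett and Teel, 2004), and Theorem 3.4(a) is a networked form of that principle. To our knowledge, the matching upper and lower bounds for nonlinear plants, uniform in $\tau$ and $\Delta$, are new.

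## 2. Prediction Consistent Schemes: Setting and Nominal Stability

The plant is

$$x(n+1)=f(x(n),u(n),w(n)),\qquad x(n)\in\mathbb R^\nu,\quad u(n)\in U,$$

where $U$ is a closed subset of a Euclidean space and $0\in U$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The controller uses a continuous model $\tilde f:\mathbb R^\nu\times U\to\mathbb R^\nu$ with $\tilde f(0,0)=0$. Disturbances and model errors are collected in the defect $d(n)$, defined by

$$x(n+1)=\tilde f(x(n),u(n))+d(n).\tag{2}$$

We treat $d$ as an arbitrary sequence, so nothing is assumed about $f$ itself.

**Prediction consistent compensation:**
At the switching times $0=\sigma_0<\sigma_1<\cdots$ the actuator starts a new input sequence. The $i$th sequence is based on a measurement taken at a time $s_i\in\{0,\dots,\sigma_i\}$ with error $v_i$. We call $(\sigma_i,s_i)_{i\ge0}$ a *$(\tau,\Delta)$-schedule* if

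$$\sigma_i-s_i\le\tau,\qquad \sigma_{i+1}-\sigma_i\le\Delta\qquad\text{for all }i.$$

Here $\tau\ge0$ and $\Delta\ge1$ are integers, and $D:=\tau+\Delta$.

An input generator assigns inputs $\mu(\xi,q)\in U$, $0\le q<m$, to each state $\xi$. The buffer length $m$ satisfies $\Delta\le m\le\infty$. The closed loop consists of (2) and

$$\begin{aligned}
\tilde x_i(s_i)&=x(s_i)+v_i,\\
\tilde x_i(n+1)&=\tilde f(\tilde x_i(n),u(n)),&& s_i\le n<\sigma_{i+1},\\
u(n)&=\mu(\tilde x_i(\sigma_i),n-\sigma_i),&&\sigma_i\le n<\sigma_{i+1}.
\end{aligned}\tag{3}$$

Prediction consistency means that the same $u$ appears in (2) and (3). Protocols that ensure this are given by Grüne et al. (2009).

Let $i(n)$ be the index with $\sigma_{i(n)}\le n<\sigma_{i(n)+1}$. The age of the information that determines $x(n+1)$ is $a(n):=n+1-s_{i(n)}\le D$. We further set

$$b(n):=|x(n)|+|u(n)|,\qquad \delta_i:=\max\Big\{|v_i|,\max_{s_i\le n<\sigma_{i+1}}|d(n)|\Big\},\qquad\delta:=\sup_i\delta_i .$$

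**Remark 2.1.** (Start-up) A sequence based on a measurement taken before time $0$ fits into (3) with $s_i=0$. Its prediction of $x(0)$ is then regarded as the measurement, and the error of this prediction counts towards $\delta$.

**Input generators:**
Let $\psi(0,\xi)=\xi$ and $\psi(q+1,\xi)=\tilde f(\psi(q,\xi),\mu(\xi,q))$ be the planned trajectory. Two generators are of particular interest.

- *Static feedback:* $\mu(\xi,q)=K(\psi(q,\xi))$ for a map $K:\mathbb R^\nu\to U$.
- *MPC:* $\mu(\xi,\cdot)$ is any minimizer over $U^N$ of $\sum_{j<N}(|x_j|^2+|u_j|^2)$ subject to $x_0=\xi$ and $x_{j+1}=\tilde f(x_j,u_j)$. The minimal value is denoted by $V_N(\xi)$. This generator may be discontinuous.

The analysis applies to every generator with the following property, which involves neither the plant nor the network.

**Assumption 2.2.** (Nominal Lyapunov function) For a given $R>0$ there are $V:\mathbb R^\nu\to[0,\infty)$, constants $\bar V>0$, $\bar p\in(0,1]$, $\lambda\in(0,1)$, and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $V(\xi)\le\min\{\bar V,\alpha_2(|\xi|)\}$ for $|\xi|\le R+1$, and

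$$\alpha_1\big(|\psi(q,\xi)|+|\mu(\xi,q)|\big)\le\lambda^qV(\xi),\tag{4}$$

$$V(\psi(q+1,\xi)+p)\le\lambda^{q+1}V(\xi)+\alpha_2(|p|)\tag{5}$$

whenever $V(\xi)\le\bar V$, $|p|\le\bar p$ and $0\le q<m$. We speak of the *exponential case* if $\alpha_1$ and $\alpha_2$ are linear.

By (4), the set $\{V\le\bar V\}$ is bounded. For continuous $V$ it therefore suffices to check (5) for $p=0$, and then to add a modulus of continuity of $V$ to $\alpha_2$. This modulus can be taken linear if $V$ is locally Lipschitz.

**Lemma 2.3.** (Admissible generators) Let $R>0$ be arbitrary.

(a) Let $K$ be continuous with $K(0)=0$, and let the origin be globally asymptotically stable for $x^+=\tilde f(x,K(x))$, in the sense of a $\mathcal{KL}$ estimate. Then Assumption 2.2 holds with $m=\infty$.

(b) If in addition $\tilde f$ and $K$ are locally Lipschitz and the origin is locally exponentially stable, then the exponential case holds.

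(c) Let $\tilde f$ be locally Lipschitz, and let $\sup_NV_N(\xi)/|\xi|^2$ be bounded on bounded subsets of $\mathbb R^\nu\setminus\{0\}$. Then for all sufficiently large $N$, MPC satisfies the exponential case with $m=N-1$ and with $\bar V,\bar p,\lambda,\alpha_1,\alpha_2$ independent of $N$.

Parts (a) and (b) use a standard converse Lyapunov construction. Part (c) builds on the tail estimates for MPC without terminal constraints, cf. Grüne and Rantzer (2008) and Grüne et al. (2010).

**Proof:** (a) The continuous functions $g_q(\xi)=|\psi(q,\xi)|+|K(\psi(q,\xi))|$ obey a $\mathcal{KL}$ estimate. By Sontag (1998, Proposition 7), for each $\beta_0\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\beta_0(r,q))\le e^{-q}\alpha_2(r)$. Put $\lambda=e^{-1/2}$ and

$$V(\xi)=\sup_{q\ge0}\lambda^{-q}\alpha_1(g_q(\xi))\le\alpha_2(|\xi|).$$

The terms tend to zero locally uniformly, so $V$ is continuous. Inequality (4) holds by definition, and (5) with $p=0$ follows from $g_j(\psi(q,\xi))=g_{j+q}(\xi)$. Take $\bar V=\max_{|\xi|\le R+1}V(\xi)$.

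(b) There is now $\lambda_0\in(0,1)$ such that on each ball $g_q(\xi)\le C\lambda_0^q|\xi|$, with $C$ depending on the ball. Define $V$ as above with $\alpha_1=\mathrm{id}$ and $\lambda\in(\lambda_0,1)$. On each ball the terms with large $q$ are at most $|\xi|\le g_0(\xi)$. Hence $V$ is there a maximum of finitely many Lipschitz functions.

(c) Let $V=\sqrt{V_N}$ and $\bar V^2=\sup_N\sup_{|\xi|\le R+1}V_N(\xi)$. Choose $\Gamma>1$ with $V_N(\xi)\le\Gamma|\xi|^2$ for all $N$ and all $|\xi|\le\bar V+1$. Put $\theta=(1-1/\Gamma)^{1/2}$, fix $\lambda\in(\theta,1)$, and choose an integer $T\ge1$ with

$$\Gamma\theta^{2T}\le\lambda^{2T}(1-\theta^2/\lambda^2).$$

Let $N>T$ and $V(\xi)\le\bar V$, and write $\psi_q,\mu_q$ for the optimal states and inputs. For $q<N$ we have $|\psi_q|\le\bar V$ and, with $V_0=0$,

$$V_{N-q-1}(\psi_{q+1})=V_{N-q}(\psi_q)-|\psi_q|^2-|\mu_q|^2\le\theta^2V_{N-q}(\psi_q).$$

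Thus $|\psi_q|^2+|\mu_q|^2\le V_{N-q}(\psi_q)\le\theta^{2q}V(\xi)^2$, which gives (4). For $T\le q<N$,

$$V(\psi_q+p)\le\sqrt\Gamma\,\big(\theta^qV(\xi)+|p|\big)\le\lambda^qV(\xi)+\sqrt\Gamma\,|p| .$$

For $1\le q<T$, apply $\mu_q,\dots,\mu_{T-1}$ starting from $\psi_q+p$. If $\bar p$ is small, the resulting states satisfy $|y_j-\psi_j|\le C_T|p|\le1$ for $q\le j\le T$, with $C_T$ independent of $N$. Continuing optimally from $y_T$ and using Minkowski's inequality, we get

$$V(\psi_q+p)\le\Big(\sum_{j=q}^{T-1}(|y_j|^2+|\mu_j|^2)+\Gamma|y_T|^2\Big)^{1/2}\le(\theta^{2q}+\Gamma\theta^{2T})^{1/2}V(\xi)+C_T\sqrt{T+\Gamma}\,|p| .$$

The choice of $T$ gives $\theta^{2q}+\Gamma\theta^{2T}\le\lambda^{2q}$, which proves (5). ∎

## 3. Robustness Gain and Margin

We estimate the prediction errors only along the trajectories that the closed loop produces. These spend most of their time near the equilibrium, where errors propagate almost linearly. The main task is to control the accumulated deviation from linear propagation over a long prediction interval.

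From now on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\tilde f$, $R$, $\bar V$, $\bar p$, $\lambda$, $\alpha_1$ and $\alpha_2$, but never on $\tau$, $\Delta$, $m$ or the schedule.

*From prediction errors to the state:*
For $s_i\le n\le\sigma_{i+1}$ let $e_i(n):=x(n)-\tilde x_i(n)$. Then $e_i(s_i)=-v_i$ and

$$e_i(n+1)=\tilde f(x(n),u(n))-\tilde f(x(n)-e_i(n),u(n))+d(n).\tag{6}$$

Put $\hat e(0)=|e_0(0)|$ and $\hat e(n)=\max\{|e_{i(n)}(n)|,|e_{i(n-1)}(n)|\}$ for $n\ge1$. As in dead-time compensation for robust MPC (Santos et al., 2012), we regard each update of the prediction as an additive perturbation of the model.

**Lemma 3.1.** (Delay independent estimate) Under Assumption 2.2 there are $\bar e>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, independent of the network, with the following property. If $|x(0)|\le R$ and $\hat e(t)\le\bar e$ for $t\le n$, then

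$$b(n)\le\beta(|x(0)|,n)+\gamma\big(\max_{t\le n}\hat e(t)\big).\tag{7}$$

In the exponential case there is also $C_1$, independent of the network, such that

$$b(n)\le C_1\lambda^n|x(0)|+C_1\sum_{t=0}^n\lambda^{n-t}\hat e(t).\tag{8}$$

**Proof:** Choose $\bar e$ with $2\bar e\le\bar p$ and $\alpha_2(2\bar e)\le(1-\lambda)\bar V$. The points $z_i=\tilde x_i(\sigma_i)$ satisfy $|z_0|\le|x(0)|+\hat e(0)\le R+1$ and

$$z_{i+1}=\psi(\sigma_{i+1}-\sigma_i,z_i)+p_{i+1},\qquad p_{i+1}=e_i(\sigma_{i+1})-e_{i+1}(\sigma_{i+1}).$$

Since $|p_{i+1}|\le2\hat e(\sigma_{i+1})$, induction with (5) gives $V(z_i)\le\bar V$ whenever $\sigma_i\le n$. Iterating (5) and then applying (4), we obtain

$$\alpha_1\big(|\tilde x_{i(n)}(n)|+|u(n)|\big)\le\lambda^n\alpha_2(2|x(0)|)+\sum_{t=0}^n\lambda^{n-t}\alpha_2(2\hat e(t)).$$

Together with $|x(n)|\le|\tilde x_{i(n)}(n)|+\hat e(n)$, this gives (8). It gives (7) with $\beta(r,n)=\alpha_1^{-1}(2\lambda^n\alpha_2(2r))$ and $\gamma(r)=r+\alpha_1^{-1}(2\alpha_2(2r)/(1-\lambda))$. ∎

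*Growth of the prediction errors:*
The quantitative results need some smoothness at the equilibrium.

**Assumption 3.2.** (Smoothness) The map $\tilde f$ is locally Lipschitz. Near $(0,0)$ it is differentiable in $x$, and $\|\partial_x\tilde f(x,u)-A\|\le C(|x|+|u|)$, where $A:=\partial_x\tilde f(0,0)$.

For every $\bar b>0$ there is then $\Lambda$ such that

$$|\tilde f(x,u)-\tilde f(x-e,u)-Ae|\le\Lambda\,(|x|+|u|+|e|)\,|e|\qquad\text{if }|x|+|u|+|e|\le\bar b.\tag{9}$$

Indeed, the mean value inequality gives this when $|x|+|u|+|e|$ is small, and Lipschitz continuity gives it otherwise.

Let $\rho$ be the spectral radius of $A$. If $\rho\ge1$, let $k$ be the largest size of a Jordan block with an eigenvalue of modulus $\rho$. If $\rho<1$, put $k=1$. We define $G$, $M$ and an auxiliary radius $r_D$ as follows.

| | $G(n)$ | $M=M(\tau,\Delta)$ | $r_D$ |
|---|---|---|---|
| $\rho<1$ | $1$ | $1$ | $1$ |
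| $\rho=1$ | $(1+n)^k$ | $G(D)\,D^k$ | $D^{-k}$ |
| $\rho>1$ | $(1+n)^{k-1}\rho^n$ | $G(D)\,(1+\tau)^{k-1}D/\Delta$ | $1$ |

Note that $G(D)\le G(D)/r_D\le M$. For $\rho\ge1$, the Jordan form shows that $\|A^n\|$ lies between two positive multiples of $(1+n)^{k-1}\rho^n$. Hence in all three cases there is $c_A\ge1$ such that $\sum_{j\le n}\|A^j\|\le c_AG(n)$ and

$$\kappa(\ell,j):=\frac{\|A^{\ell-1-j}\|\,G(j)}{G(\ell)}\le c_A\min\{\ell-j,\,1+j\}^{k-1},\qquad0\le j<\ell.\tag{10}$$

Here we used $(\ell-j)(1+j)/(1+\ell)\le\min\{\ell-j,1+j\}$.

The next lemma explains the form of $M$. For $\rho>1$, the prediction error can be near its maximum only at the end of a long gap between updates, and only about $D/\Delta$ such gaps fit into one prediction interval.

**Lemma 3.3.** (Accumulation over a prediction interval) For a $(\tau,\Delta)$-schedule let $h(t)=\sum_{t'=0}^t\lambda^{t-t'}G(a(t'))$. Then

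$$\sum_{j<\ell}\kappa(\ell,j)G(j)\le C\,G(D)/r_D\qquad\text{for }\ell\le D,\tag{11}$$

$$\sum_{j<\ell}\kappa(\ell,j)\,h(s_i+j)\le CM\qquad\text{for all }i\text{ and }\ell\le\sigma_{i+1}-s_i.\tag{12}$$

**Proof:** Always $h\le G(D)/(1-\lambda)$. The sum $\sum_j\kappa(\ell,j)$ is at most $c_A$ for $\rho<1$ and at most $c_AD^k$ for $\rho=1$. This settles these two cases.

Let $\rho>1$. Then $G(j)\le\rho^{j-\ell}G(D)$, and (11) follows from $\kappa(\ell,j)\le c_A(\ell-j)^{k-1}$.

For (12), put $\omega(t)=\rho^{\,t+1-\sigma_{i(t)}-\Delta}\le1$ for $t\ge0$, and $\omega(t)=0$ for $t<0$. Since $a(t)\le\tau+t+1-\sigma_{i(t)}$, we have $G(a(t))\le G(D)\omega(t)$. Therefore

$$h(t)\le G(D)\,\Omega(t),\qquad\Omega(t):=\sum_{q\ge0}\lambda^q\omega(t-q).$$

Consider a block $\{t_0,\dots,t_0+\Delta-1\}$. Its elements with $\sigma_{i(t)}\ge t_0$ satisfy $\omega(t)\le\rho^{\,t+1-t_0-\Delta}$. Its other nonnegative elements share one index $i(t)$, so on them $\omega$ takes distinct values in $\{1,\rho^{-1},\rho^{-2},\dots\}$. The sum of $\omega$ over any block is thus at most $2\rho/(\rho-1)$. Consequently, the sum of $\Omega$ over any block is at most $C$.

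Write $t=s_i+j$ and $n=s_i+\ell$. The times $s_i\le t\le\sigma_i$ are covered by $\lceil(\tau+1)/\Delta\rceil\le D/\Delta$ blocks, and for these times $\kappa(\ell,j)\le c_A(1+\tau)^{k-1}$. They contribute at most $CM$ to (12).

For $\sigma_i<t<n$, the monotonicity of $\omega$ between switching times and $n\le\sigma_i+\Delta$ give

$$(1-\lambda)\Omega(t)\le\lambda^{t-\sigma_i}+\omega(t)\le\lambda^{t-\sigma_i}+\rho^{\,t+1-n}.$$

For the first term use $\kappa(\ell,j)\le c_A(1+\tau)^{k-1}(1+t-\sigma_i)^{k-1}$, and for the second use $\kappa(\ell,j)\le c_A(n-t)^{k-1}$. Both resulting series converge, so these times contribute at most $C(1+\tau)^{k-1}G(D)\le CM$. ∎

We can now state the main result.

**Theorem 3.4.** (Gain and margin) Let Assumption 2.2 hold, and let $\beta,\gamma$ be as in Lemma 3.1. The following statements hold for every $(\tau,\Delta)$-schedule with $\Delta\le m$, every solution of (2), (3) with $|x(0)|\le R$, and all $n\ge0$.

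(a) There are $\bar\delta_D>0$ and $\zeta_D\in\mathcal K_\infty$, depending on the network only through $D$, such that $\delta\le\bar\delta_D$ implies

$$|x(n)|+|u(n)|\le\beta(|x(0)|,n)+\gamma(\zeta_D(\delta)).$$

(b) Let Assumption 3.2 hold as well, let $\bar\rho>\rho$, and put $S_D=\sum_{j=0}^D\bar\rho^{\,j}$. Then one can take $\bar\delta_D=c/S_D$ and $\zeta_D(r)=CS_Dr$, where $c$ and $C$ also depend on $\bar\rho$.

(c) Let Assumption 3.2 and the exponential case hold. If $\delta\le c/M(\tau,\Delta)$, then

$$|x(n)|+|u(n)|\le C\lambda^n|x(0)|+C\sum_{t=0}^n\lambda^{n-t}G(a(t))\,\delta_{i(t)},\tag{13}$$

and in particular

$$|x(n)|+|u(n)|\le C\lambda^n|x(0)|+C\,G(\tau+\Delta)\,\delta.\tag{14}$$

**Proof:** In each part we bound $|e_i(n)|$ by induction on $n$, simultaneously for all $i$ with $s_i\le n\le\sigma_{i+1}$. The bound never exceeds $\bar e$, and it holds at $n=s_i$ because $|e_i(s_i)|\le\delta_i$. In the induction step Lemma 3.1 is therefore available at all times $t<n$. It yields

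$$b(t)+|e_i(t)|\le\bar b:=\beta(R,0)+\gamma(\bar e)+\bar e,\qquad s_i\le t<n .$$

In (b) and (c) we use (9) with this $\bar b$.

(a) Let $\varpi\in\mathcal K_\infty$, with $\varpi\ge\mathrm{id}$, be a modulus of continuity of $\tilde f$ on $\{|x|+|u|\le\bar b\}$. Define $\zeta_0=\mathrm{id}$, $\zeta_{j+1}=\varpi\circ\zeta_j+\mathrm{id}$ and $\bar\delta_D=\zeta_D^{-1}(\bar e)$. Then (6) gives $|e_i(n)|\le\zeta_{n-s_i}(\delta)\le\zeta_D(\delta)\le\bar e$, and (7) proves the claim.

(b) Choose a norm $|\cdot|_*$ with $\|A\|_*<\bar\rho$. If all errors up to time $t\ge n_0$ are at most $r\le\bar e$, then $b(t)+|e_i(t)|\le\beta(R,n_0)+\gamma(r)+r$. By (6) and (9), we can thus fix $n_0$ and $r$, independently of the network, such that

$$|e_i(t+1)|_*\le\bar\rho\,|e_i(t)|_*+|d(t)|_*\qquad\text{for }t\ge n_0$$

as long as the errors are at most $r$. For $t<n_0$ the same holds with some constant $L\ge\bar\rho$ in place of $\bar\rho$. A product of $j$ consecutive factors is at most $(L/\bar\rho)^{n_0}\bar\rho^{\,j}$. Hence $|e_i(n)|\le CS_D\delta$, which is at most $r$ if $c$ is small. Now apply (7).

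(c) We show that

$$|e_i(n)|\le Q\,G(n-s_i)\,\delta_i,\tag{15}$$

where

$$Q:=(c_A+1)\exp\Big(\sum_{j\ge0}\vartheta_j\Big),\qquad\vartheta_j:=\Lambda c_AC_1R\,(1+j)^{k-1}\lambda^j .$$

We require $Qc\le\bar e$, so that the bound in (15) is at most $\bar e$. Suppose that (15) holds at all times before $n$. For $t<n$ we then have

$$\hat e(t)\le QG(a(t))\,\delta_{i(t)}+QG(a(t-1))\,\delta_{i(t-1)},$$

where the last term is absent for $t=0$. With $C_2=C_1(1+1/\lambda)$, inequality (8) gives

$$b(t)\le C_1\lambda^t|x(0)|+C_2Q\sum_{t'=0}^t\lambda^{t-t'}G(a(t'))\,\delta_{i(t')}\le C_1R\lambda^t+C_2Q\,\delta\,h(t).\tag{16}$$

Fix $i$ with $s_i\le n\le\sigma_{i+1}$. If $\delta_i=0$, then $e_i\equiv0$ by (6). Otherwise put $\varphi(j)=|e_i(s_i+j)|/(G(j)\delta_i)$. Variation of constants in (6), together with (9), gives for every $\ell\le n-s_i$

$$\varphi(\ell)\le c_A+\Lambda\sum_{j<\ell}\kappa(\ell,j)\big(b(s_i+j)+|e_i(s_i+j)|\big)\varphi(j).$$

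Insert (15) and (16). For the term $C_1R\lambda^{s_i+j}\le C_1R\lambda^j$ use (10). For the other terms use $\varphi(j)\le Q$ and Lemma 3.3. This yields

$$\varphi(\ell)\le c_A+\sum_{j<\ell}\vartheta_j\varphi(j)+C_3Q^2M\delta,$$

with $C_3$ independent of the network and of $c$. Choose $c$ so small that also $C_3Q^2c\le1$. The discrete Gronwall inequality gives $\varphi(n-s_i)\le(c_A+1)\prod_j(1+\vartheta_j)\le Q$.

Thus (15), and with it (16), holds at all times. This proves (13), and (14) follows from $a(t)\le D$. ∎

The transient terms in the theorem do not depend on the network. For $\rho<1$, the gains and margins in (b) and (c) can be chosen independent of it as well. Estimate (13) involves the actual age of the information, so the effect of an isolated long outage fades at the rate $\lambda$. For continuous static feedback, the stability assumed in Lemma 2.3(a) is also necessary for (a) to hold for every $R$, since $\delta=0$ reproduces the nominal loop.

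With an inexact model, (1) leaves the offset $\gamma_v(\varepsilon(D,0))$ even when $w\equiv0$. Small model errors that vanish at the equilibrium cause no offset.

**Corollary 3.5.** (Relative model errors) Under the assumptions of Theorem 3.4(c) there are $c',C'>0$, independent of the network, with the following property. If $|x(0)|\le R$, $|v_i|\le r$ and $|d(n)|\le r+\theta\,b(n)$, where $r,\theta\ge0$ and $r+\theta\le c'/M$, then

$$\sup_nb(n)\le C'\big(|x(0)|+G(D)r\big),\qquad\limsup_{n\to\infty}b(n)\le C'G(D)r .$$

**Proof:** Take $c,C$ as in (14), put $b^*=C(R+c)$, and let $c'\le c/(1+b^*)$. If $b(t)\le b^*$ for $t<n$, then $|d(t)|\le c/M$ for $t<n$. Later defects do not affect $b(n)$ and may be replaced by zero, so (14) gives $b(n)\le b^*$. Hence $b$ is bounded and $\delta\le c/M$.

Moreover, $\delta\le r+\theta\sup b$, and $\limsup_i\delta_i\le r+\theta\limsup b$ because $s_i\to\infty$. Insert these bounds into (14) and (13), respectively. Since $G(D)\theta\le c'$, the terms containing $b$ can be absorbed on the left when $c'$ is small. ∎

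*Limits for arbitrary controllers:*
Consider a schedule with nondecreasing $s_i$. A *causal controller* chooses $u(n)$ as an arbitrary function of $n$ and the exact states $x(0),\dots,x(s_{i(n)})$. It may know the plant, the schedule and the disturbance bound. It *preserves the equilibrium* if it chooses $u(n)=0$ whenever all these states vanish. This is necessary for any estimate of the form (14).

Let $J$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. For $\rho\ge1$ consider the plant

$$x(n+1)=Ax(n)+B\big(x_1(n)|x_1(n)|+u(n)+w(n)\big),\quad A=\rho(I+J),\quad B=(0,\dots,0,1)^T,\tag{17}$$

with $u,w\in\mathbb R$. The pair $(A,B)$ is controllable, so $A+BK_0$ is nilpotent for some $K_0$. The feedback $K(x)=K_0x-x_1|x_1|$ makes the delay-free loop linear and globally ISS. By Lemma 2.3(b), Theorem 3.4(c) applies to it for every $R$.

**Theorem 3.6.** (Optimality) Let $x(0)=0$. There are constants $c,C>0$, depending only on the plant, such that the following holds for all $\tau$ and $\Delta$, in each part with a suitable $(\tau,\Delta)$-schedule.

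(a) Let the plant be $x^+=\tilde f(x,u)+w$, where $\tilde f$ satisfies Assumption 3.2. For every causal controller that preserves the equilibrium and every $\delta>0$, there is $w$ with $\|w\|_\infty\le\delta$ and

$$|x(D)|\ge c\min\{G(D)\delta,\ r_D\}.$$

For $\delta\le1/M$ the right hand side equals $cG(D)\delta$.

(b) Let the plant be (17), and let $\delta\ge C/M(\tau,\Delta)$. For every causal controller there is $w$ with $\|w\|_\infty\le\delta$ and $\sup_n|x(n)|>1$. If $\rho>1$ and $\tau\ge4k$, then $w$ can be chosen such that $x$ is unbounded.

The proof of (a) follows the classical argument for instability in the first approximation. In (b) we average over sign sequences and flip one sign at a time, a device familiar from Assouad's method in statistics.

**Proof:** Call a schedule a *blackout schedule* if $\sigma_i=i$ and $s_i=0$ for $i\le\tau$, and $\sigma_{\tau+1}=D$. Under such a schedule, $u(0),\dots,u(D-1)$ do not depend on $w$.

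(a) Use a blackout schedule, so that these inputs vanish. We have $\sum_{j<D}\|A^j\|\ge cG(D)$, and the norm of a matrix is at most the sum of the lengths of its rows. Hence for some index $l$ the lengths of the $l$th rows of $A^0,\dots,A^{D-1}$ add up to at least $c_1G(D)$, where $c_1>0$ depends only on $A$.

Let $\delta'=\min\{\delta,c_2r_D/G(D)\}$, with $c_2>0$ to be fixed. Choose $w(D-1-j)$ of length $\delta'$ in the direction of the $l$th row of $A^j$. The response of the linearized system is then at most $c_AG(n)\delta'$ at each time $n\le D$, and at least $c_1G(D)\delta'$ at time $D$.

Suppose that $|x(j)|\le2c_AG(j)\delta'$ for $j<n\le D$. For small $c_2$, inequality (9) with $\bar b=1$ gives $|\tilde f(x(j),0)-Ax(j)|\le2\Lambda|x(j)|^2$. By (11), $x(n)$ differs from the linear response by at most

$$8\Lambda c_A^2\,\delta'^2\,G(n)\sum_{j<n}\kappa(n,j)G(j)\le Cc_2\,G(n)\delta'.$$

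Choose $c_2$ with $Cc_2\le\min\{c_A,c_1/2\}$. The induction then closes, and $|x(D)|\ge c_1G(D)\delta'/2$.

(b) For real numbers $p\ne q$, distinguishing equal and opposite signs shows that

$$\frac{p|p|-q|q|}{p-q}\ge\frac{|p|+|q|}2 .$$

Let $x^\pm$ be solutions with the same input and with disturbances $w^+\ge w^-$. Their difference $y=x^+-x^-$ satisfies $y(0)=0$ and

$$y(n+1)=Ay(n)+B\big(\chi(n)y_1(n)+w^+(n)-w^-(n)\big),\tag{18}$$

where $\chi(n)\ge\frac12(|x_1^+(n)|+|x_1^-(n)|)\ge\frac12|y_1(n)|$. All coefficients are nonnegative, so $y\ge0$ componentwise. Put

$$\pi(j):=(A^jB)_1=\rho^j\binom j{k-1}.$$

Then $\pi(j-1)\ge\rho^{j-1}(j/k)^{k-1}$ for $j\ge k$. In the first three cases below we use a blackout schedule.

*Case 1: $D<2k$.* Here $M$ is bounded, so $\delta>1$ if $C$ is large. One of the choices $w(0)=\pm\delta$ gives $|x(1)|\ge\delta$.

*Case 2: $\rho=1$ and $D\ge2k$.* Take $w^\pm\equiv\pm\delta$. By (18), $y$ is nondecreasing up to time $D$. For $T\ge k$ we have $\sum_{j<T}\pi(j)=\binom Tk\ge(T/k)^k$, and so

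$$y_1(t+T)\ge(T/k)^k\big(2\delta+y_1(t)^2/2\big)\qquad\text{if }t+T\le D .$$

In particular, $y_1(\lfloor D/2\rfloor)\ge y^*:=2\delta\,(D/(3k))^k$. A lower bound $r\le2$ for $y_1$ doubles after $\lceil k(4/r)^{1/k}\rceil\le2k(4/r)^{1/k}$ further steps. The total number of further steps needed to exceed $2$ is therefore at most

$$\frac{2k\,(4/y^*)^{1/k}}{1-2^{-1/k}}=\frac{C_k}{\delta^{1/k}D},$$

where $C_k$ depends only on $k$. Since $M\le2^kD^{2k}$, this is at most $D/2$ if $C$ is large. Thus $y_1(D)>2$, and one of $x^\pm$ leaves the unit ball.

*Case 3: $\rho>1$, $D\ge2k$ and $\tau<4k$.* Here $M\le(4k)^kG(D)$. Take $w^\pm(0)=\pm\delta$ and $w^\pm=0$ afterwards. Then $y_1(D)\ge2\delta\pi(D-1)\ge c\,\delta M$, which exceeds $2$ if $C$ is large.

*Case 4: $\rho>1$ and $\tau\ge4k$.* Use the schedule $\sigma_i=i\Delta$, $s_i=\max\{0,i\Delta-\tau\}$. Fix an arbitrary finite initial segment of $w$ with values $\pm\delta$. Let the later values be independent and equal to $\pm\delta$ with probability $1/2$ each. Put $E(n)=\mathbb E|x_1(n)|$, which is a finite average.

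Let $i$ be large, and let $x^\pm$ be the solutions obtained by setting $w(s_i)=\pm\delta$ and keeping all other values. The inputs before time $\sigma_{i+1}$ do not depend on $w(s_i)$, so (18) applies up to that time. It gives $y_1(t)\ge2\delta\pi(t-s_i-1)$ for $s_i<t\le\sigma_{i+1}$. Inserting this into the variation of constants formula for (18), we obtain

$$y_1(\sigma_{i+1})\ge2\delta\pi(D-1)+2\delta\sum_{s_i<t<\sigma_{i+1}}\pi(\sigma_{i+1}-1-t)\,\chi(t)\,\pi(t-s_i-1).$$

Now take expectations. We have $\mathbb E\chi(t)\ge E(t)$ and $\mathbb Ey_1(\sigma_{i+1})\le2E(\sigma_{i+1})$. Keeping only the times $t=\sigma_{i-l}$ gives

$$E(\sigma_{i+1})\ge\delta\pi(D-1)+\delta\sum_{0\le l<\tau/\Delta}P_l\,E(\sigma_{i-l}),\tag{19}$$

where $P_l:=\pi((l+1)\Delta-1)\,\pi(\tau-l\Delta-1)$.

We claim that $\sum_lP_l\ge cM$.

- If $\Delta\ge\tau/4$, then $\Delta\ge k$ and $D\le5\Delta$. Hence $P_0\ge\rho^{D-2}(\Delta\tau/k^2)^{k-1}\ge cM$.
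- If $\Delta<\tau/4$, at least $\tau/(4\Delta)$ indices satisfy $\tau/4\le l\Delta\le3\tau/4$. Each of them has $P_l\ge\rho^{D-2}(\tau/(4k))^{2k-2}$. The claim follows from $D\le5\tau/4$.

For large $C$ we therefore have $\delta\sum_lP_l\ge1$. If $E_*=\liminf_iE(\sigma_i)$ were finite, (19) would give $E_*\ge\delta\pi(D-1)+E_*$, which is impossible. Thus $E(\sigma_i)\to\infty$.

It follows that every finite sequence of values $\pm\delta$ has a finite extension along which $|x|$ exceeds any prescribed number. Successive extensions produce a disturbance with an unbounded solution. ∎

For the plant (17), consider the supremum of the disturbance bounds under which causal control can keep the state in the unit ball for all $(\tau,\Delta)$-schedules. By (14) and Theorem 3.6(b), it has the exact order $1/M(\tau,\Delta)$, and the prediction consistent scheme attains this order. For $\rho>1$,

$$M(D-1,1)=D^k\,M(0,D).$$

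Pure latency therefore reduces this margin by a factor of order $D^k$ compared with pure dropouts of the same total length, although the gains have the same order.

## 4. Examples

*Comparison with (1):*
For $\rho>0$ consider

$$x^+=\rho x+2(1-\cos x)+u+w,\qquad K(x)=-\rho x-2(1-\cos x),$$

with the exact model. A constant input holds the undisturbed state at the point where $\sin x=1$ and the slope is $L=\rho+2$. Every function $\eta$ admissible in (1) therefore satisfies $\liminf_{r\to0}\eta(D,r)/r\ge L^{D-1}$. A single measurement error at the origin shows that $\liminf_{r\to0}\gamma_v(r)/r\ge\rho$. For small disturbances, the gain certified by (1) is thus at least $\rho L^{D-1}$.

Theorems 3.4(c) and 3.6(a) give the true order, on any fixed ball of initial states.

| $\rho$ | gain in (1), at least of order | true order of the gain | valid for $\delta$ up to order |
|---|---|---|---|
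| $0.5$ | $2.5^D$ | $1$ | $1$ |
| $1$ | $3^D$ | $D$ | $D^{-2}$ |
| $1.1$ | $3.1^D$ | $1.1^D$ | $1.1^{-D}\Delta/D$ |

*A polynomial plant:*
For the scheme (3), the additional loss due to latency already occurs with a polynomial plant and a constant disturbance. Let $F(x)=\rho x+x^2$ with $\rho>1$, and consider $x^+=F(x)+u+w$ with $K=-F$. Take $\tau\ge1$, $\sigma_n=n$, $s_n=\max\{0,n-\tau\}$, exact measurements, $x(0)=0$ and $w\equiv\delta>0$.

Let $y_s(n)$ be the prediction of $x(n)$ from $x(s)$. Then $y_s(n+1)=F(y_s(n))-F(y_{s_n}(n))$ and $x(n+1)=y_n(n+1)+\delta$. Since $F$ is increasing on $[0,\infty)$, induction gives

$$0\le y_{s_n}(n)\le y_{s_n+1}(n)\le\dots\le y_n(n)=x(n).$$

For $n\ge\tau$, the error $x(t)-y_{n-\tau}(t)$ equals $\delta$ at $t=n-\tau+1$. In each further step up to time $n+1$, it grows at least by the factor $\rho+x(t)$. Hence

$$x(n+1)\ge\delta\prod_{t=n-\tau+1}^n(\rho+x(t))\ge\delta\rho^\tau+\delta\rho^{\tau-1}\sum_{t=n-\tau+1}^nx(t).$$

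Taking the lower limit as in (19) shows that $x(n)\to\infty$ whenever $\delta\ge1/(\tau\rho^{\tau-1})$. Theorem 3.4(c) guarantees (14) for $\delta\le c/((\tau+1)\rho^{\tau+1})$, which is of the same order.

## 5. Conclusions

Prediction consistent compensation inherits robustness against small perturbations from a Lyapunov property of the delay-free model. Under Assumption 3.2 and exponential nominal stability, the spectral radius and the dominant Jordan block size of the linearization determine a gain $G(\tau+\Delta)$ and a margin $1/M(\tau,\Delta)$, valid on bounded sets of initial states. The gain has optimal order for each such model with additive disturbances, among controllers that preserve the equilibrium. For $\rho\ge1$ the margin has optimal order in the worst case over plants, although particular plants, such as linear ones, satisfy (14) for larger perturbations. We have not optimized the constants, and state constraints are not treated.
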